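# Projecting onto Sparse Distributions using Hard Thresholding: The Exact Price of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding for sparse distributions repeatedly projects onto a union of faces of the probability simplex. This step must both choose a support and make the total mass equal to one. We ask what the second requirement costs when an exact routine for the first is available. When all supports have the same size, the best achievable approximation ratio for the squared distance is exactly $(1+\sqrt3)/2$. It is exactly $8/7$ if the input is itself a distribution. When support sizes differ by a factor of at most $\rho$, the ratio for general inputs is $(1+\sqrt{2+\rho})/2$. Logarithmically many calls to the routine come arbitrarily close to these ratios. Improving on them requires exponentially many calls, and is NP-hard for explicit models whose routine runs in polynomial time.

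## 1 Introduction

Structured sparsity restricts the support of a signal to a prescribed family of sets. Algorithms for such models rest on a *hard thresholding* routine, which finds the allowed support that captures the most energy [2, 3]. When the signal is a probability distribution, it must also be nonnegative and sum to one.

Zhang, Khanna, Kyrillidis and Koyejo [1] extended iterative hard thresholding (IHT) to the set $\mathcal D_k$ of multivariate distributions that use at most $k$ coordinates. Their convergence theorem assumes a projection that is accurate up to a factor $1+\phi$. They prove that projection is hard in general, and ask which constraints make it tractable. In both of their hardness proofs, however, the difficulty is to locate a large entry of the input, so hard thresholding is already hard. This leaves a different question:

> *If hard thresholding is given for free, how well can one project onto the corresponding distributions?*

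In the cases understood so far, normalization costs nothing. If every support of a given size is allowed, selecting the largest entries and then normalizing is exact [4]; see [5] for other symmetric constraints and [6] for a dual treatment. For a convex polyhedron, bisection on a multiplier converges to the exact answer [7]. Under KL divergence, the support of largest mass is optimal [8].

Less is known beyond these cases. The two-step analysis of [9] requires a convex constraint whose projection preserves supports, which the simplex does not. For distribution inputs and supports of equal size, general results on weighted sums [10] yield a factor of 4. Lee, Onn and Weismantel [11] prove oracle lower bounds for a specially designed nonlinear objective. We know of no earlier tight bound for projection onto a general structured model of distributions.

Our contributions are as follows.

- We give an algorithm with ratio $(1+\epsilon)\frac{1+\sqrt{2+\rho}}2$ for every model. For supports of equal size, this supplies $\phi<0.367$ at every step of IHT.
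- We prove that the constant is optimal, even for randomized algorithms with subexponentially many calls. We also prove matching NP-hardness.
- We determine two further sharp constants for supports of equal size: $8/7$ for distribution inputs, and $2+\sqrt2$ for thresholding once and then normalizing.
- For $\mathcal D_k$, we obtain a $(1+\epsilon)$-approximation in nearly linear time when the input is a table, and a polynomial-time $O(k)$-approximation when it is a list.

Several tools are borrowed. Searching for a multiplier with optimal solutions on both sides of a constraint is classical [12]. The base family in our lower bound is that of [11]. Turning an oracle bound into NP-hardness by list decoding is an idea of Dobzinski and Vondrák [13]. The main new ingredients are the sharp inequality of Theorem 4 and the instances that attain it.

## 2 Problem statement

**Preliminaries.** Let $\mathcal X$ be a set of $N$ states. For $f:\mathcal X\to\mathbb R$, write $f(A)=\sum_{x\in A}f(x)$ and $f_\pm=\max(\pm f,0)$. All norms are Euclidean.

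A *model* $\mathcal M$ is a nonempty family of nonempty subsets of $\mathcal X$, called *faces*. Let $\mathcal P(A)$ be the set of distributions that vanish outside $A$, and let $\mathcal D(\mathcal M)=\bigcup_{A\in\mathcal M}\mathcal P(A)$. Let $K$ be the size of a largest face. The *imbalance* of $\mathcal M$ is $K$ divided by the size of a smallest face. The model is *balanced* if its imbalance is 1.

**Examples.** The set $\mathcal D_k$ of [1] has states $\{0,\dots,m-1\}^n$ and faces
$$\mathcal X_S=\{x:\operatorname{supp}(x)\subseteq S\},\qquad |S|=k .$$
It is balanced, with $K=m^k$. Rooted subtrees with $K$ nodes and perfect matchings of a graph also form balanced models.

**Problem setting.** The input is a function $q:\mathcal X\to\mathbb R$. In IHT it comes from a gradient step, so it need not be a distribution. Put
$$d_A=\min_{p\in\mathcal P(A)}\|p-q\|^2,\qquad \mathrm{OPT}=\min_{A\in\mathcal M}d_A .$$
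A point $p\in\mathcal D(\mathcal M)$ has *ratio* $r$ if $\|p-q\|^2\le r\cdot\mathrm{OPT}$.

**Definition 1 (Hard thresholding oracle).** Given $w:\mathcal X\to\mathbb R_{\ge0}$, the oracle returns a face $A\in\mathcal M$ that maximizes $w(A)$.

With $w=f^2$, the oracle gives the exact projection of $f$ onto the unnormalized vectors supported on a face. The constant that governs our problem is
$$C(\rho)=\frac{1+\sqrt{2+\rho}}2,\qquad\text{which satisfies}\qquad 4C(C-1)=1+\rho. \tag{1}$$

## 3 Algorithms

We relax the normalization with a multiplier $\tau$. Define
$$
\begin{aligned}
L_A(\tau)&=\min_{u\ge0,\ \operatorname{supp}u\subseteq A}\Big\{\|u-q\|^2+2\tau\big(u(\mathcal X)-1\big)\Big\}\\
&=\|q\|^2-2\tau-\sum_{x\in A}(q(x)-\tau)_+^2 .
\end{aligned}\tag{2}
$$
The minimizer is $u=(q-\tau)_+\mathbf 1_A$, and we denote its mass by $\mu_A(\tau)$. The function $L_A$ is concave, with $L_A'=2(\mu_A-1)$. There is a unique $\tau_A$ with $\mu_A(\tau_A)=1$. At that point the minimizer is the projection of $q$ onto $\mathcal P(A)$, so
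$$d_A=L_A(\tau_A)=\max_\tau L_A(\tau).$$

Let $\mathrm{HT}(\tau)$ be the oracle's answer to $w=(q-\tau)_+^2$. By (2), it minimizes $L_A(\tau)$ over all faces. Hence
$$L_{\mathrm{HT}(\tau)}(\tau)\le \mathrm{OPT}\qquad\text{for every }\tau. \tag{3}$$

### 3.1 Projection with a single call

The simplest rule takes $A=\mathrm{HT}(0)$ and projects onto $\mathcal P(A)$. This is the case $c=1$ of the following theorem, which also allows approximate thresholding.

**Theorem 1.** *Let $R$ be an optimal face. Let $A$ be a face with $|R|\le\rho|A|$ and $\|q_+\mathbf 1_{A^c}\|^2\le c\,\|q_+\mathbf 1_{R^c}\|^2$. Then*
$$d_A\le(1+c)(1+\rho)\,\mathrm{OPT}.$$
*For $c=\rho=1$ the factor improves to $2+\sqrt2$. For every $k$, the single-call rule approaches this ratio on $\mathcal D_k$ as $m\to\infty$.*

Complete proofs of all theorems are in the appendices.

### 3.2 On the tractability of normalization

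Further calls can improve the ratio, but only down to a fixed limit. The next two theorems hold in each of two settings:

- the imbalance is at most a fixed $\rho\ge1$, the input is arbitrary, and $\Gamma=C(\rho)$;
- the model is balanced, the input is a distribution, and $\Gamma=8/7$.

**Theorem 2.** *Fix $\epsilon>0$. Suppose a randomized algorithm accesses the model only through the oracle, and attains ratio $\Gamma-\epsilon$ with probability at least $1/2$ on every instance. Then, for infinitely many $N$, it makes $e^{\Omega(N)}$ calls in the worst case.*

*Sketch of proof:* One kind of face captures a few tall spikes, which have much energy and little mass. Another captures a wide plateau, which has too much mass. A face that mixes the two is better by the factor $\Gamma$. However, a randomly planted mixed face is almost never the heaviest face for a given weight function.

The barrier remains when the model is given explicitly.

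**Theorem 3.** *Fix $\epsilon>0$.*

1. *There is an explicit class of models whose oracle runs in polynomial time, and for which attaining ratio $\Gamma-\epsilon$ is NP-hard.*
2. *Assuming the Small Set Expansion Hypothesis, this holds even when the faces are the maximal independent sets of a given bipartite graph on $\mathcal X$.*

In the second class, the constraint says that two conflicting states cannot both have positive probability. Hard thresholding is then a minimum cut computation.

### 3.3 A bisection approximation

Our algorithm shifts the input before thresholding. It maintains one face with too little mass and one with too much.

> **Algorithm 1: Shifted Thresholding Projection**
>
> **Input:** $q$, the size bound $K$, and $\epsilon\in(0,1]$.
>
> 1. Set $\Lambda=\sqrt{d_{\mathrm{HT}(0)}}$. If $\Lambda=0$, return $q$.
> 2. Set $\tau_-=-3\Lambda$, $\tau_+=\Lambda$, $B=\mathrm{HT}(\tau_-)$ and $A=\mathrm{HT}(\tau_+)$.
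> 3. Repeat $J=\lceil\log_2(160K^2/\epsilon)\rceil$ times:
>    - Set $\tau=(\tau_-+\tau_+)/2$ and $F=\mathrm{HT}(\tau)$.
>    - If $\mu_F(\tau)\ge1$, set $(\tau_-,B)=(\tau,F)$. Otherwise set $(\tau_+,A)=(\tau,F)$.
> 4. Return the closer of the projections of $q$ onto $\mathcal P(A)$ and $\mathcal P(B)$.

**Computational complexity.** The algorithm makes $J+3=O(\log(2K/\epsilon))$ calls. It also uses $O(N)$ arithmetic operations per call, and three projections onto a simplex.

### 3.4 When one of two faces is good

The mass $\mu_{\mathrm{HT}(\tau)}(\tau)$ can jump over 1, so bisection need not find an optimal face. The next inequality bounds the loss at such a jump.

**Theorem 4.** *Let $\rho\ge1$, and let $A,B$ be nonempty sets of states with $|B|\le\rho|A|$. If $\mu_A(\tau)\le1\le\mu_B(\tau)$, then*
$$\min(d_A,d_B)\le C(\rho)\,\max\big(L_A(\tau),L_B(\tau)\big).$$
*If $q$ is a distribution and $|A|=|B|$, the factor improves to $8/7$.*

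*Sketch of proof:* We repair $A$ by spreading the missing mass uniformly. We repair $B$ by shrinking its entries outside $A$. The face $A$ already pays for omitting those entries, and this payment controls a suitable weighted average of the two repair costs.

### 3.5 Approximation analysis

Combining Theorem 4 with (3) gives the main guarantee.

**Theorem 5.** *On every model of imbalance at most $\rho$, Algorithm 1 has ratio $(1+\epsilon)C(\rho)$. On a balanced model with a distribution as input, it has ratio $(1+\epsilon)\frac87$. Moreover, its final faces always satisfy $d_{A\cup B}\le(1+\epsilon)\mathrm{OPT}$.*

Theorems 2, 3 and 5 together determine the price of normalization. The last assertion shows that the price vanishes if the output may use the union of two faces.

## 4 Application to $k$-sparse distributions

The lower bounds concern general models, and a particular model may offer more than the oracle. For $\mathcal D_k$, the function (2) can be evaluated on all faces at once. Let $m\ge2$, and let $N_k=\sum_{j\le k}\binom nj(m-1)^j$ count the states that lie in some face.

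**Theorem 6.** *Consider projection onto $\mathcal D_k$.*

1. *If $q$ is given as a table, ratio $1+\epsilon$ is attainable with $O(\epsilon^{-1/2}N_k\,k^2\log m)$ arithmetic operations, for any $\epsilon\in(0,1]$.*
2. *Suppose $q$ is given as a list of its nonzero entries. Let $S$ consist of the $k$ coordinates $i$ with the largest values of $\sum_{x:\,x_i\ne0}q_+(x)^2$. Projecting onto $\mathcal P(\mathcal X_S)$ takes polynomial time and has ratio $2(k+2)$.*

For comparison, the exact enumeration in [1] costs $O(n^km^n)$. The guarantee given there for greedy projection covers small steps, for which the current support is retained. Theorem 6 holds for every input. It is consistent with the inapproximability theorem of [1], in which $q$ can only be probed at $\mathrm{poly}(n)$ states.

## 5 Conclusion and Future Work

Normalization is a source of hardness in its own right, separate from support selection. For balanced models it costs exactly a factor $(1+\sqrt3)/2$, and the cost grows as the square root of the imbalance. We have not determined the optimal constant for approximate oracles, or for distribution inputs on unbalanced models. It would also be useful to know the price of prescribing several moments in addition to the total mass.

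## References

[1] J. Y. Zhang, R. Khanna, A. Kyrillidis, O. Koyejo. Learning sparse distributions using iterative hard thresholding. NeurIPS, 2019.

[2] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. IEEE Trans. Inf. Theory, 2010.

[3] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. IEEE Trans. Inf. Theory, 2015.

[4] A. Kyrillidis, S. Becker, V. Cevher, C. Koch. Sparse projections onto the simplex. ICML, 2013.

[5] A. Beck, N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. Math. Oper. Res., 2016.

[6] D. Hou, T. Tang, K.-C. Toh, S. Wang. On the efficient computation of proximal operators of affine-constrained nonconvex functions. arXiv:2602.23626.

[7] H. Wu, L. Ding. Efficient projection onto the intersection of structured polyhedra and a hyperplane. arXiv:2612.08427.

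[8] O. Koyejo, R. Khanna, J. Ghosh, R. Poldrack. On prior distributions and approximate inference for structured variables. NIPS, 2014.

[9] W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. ICML, 2025.

[10] C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. arXiv:1908.01181.

[11] J. Lee, S. Onn, R. Weismantel. Intractability of approximate multi-dimensional nonlinear optimization on independence systems. arXiv:1001.5056.

[12] R. Ravi, M. Goemans. The constrained minimum spanning tree problem. SWAT, 1996.

[13] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC, 2012.

[14] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

[15] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

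[16] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. STACS, 2008.

## A Proof of Theorem 1

Let $p^\star\in\mathcal P(R)$ be optimal, and put
$$a=\|q_-\|,\qquad e=\|(q_+-p^\star)\mathbf 1_R\|,\qquad h=\|q_+\mathbf 1_{R^c}\|,\qquad u=q_+\mathbf 1_A .$$
Then
$$\mathrm{OPT}=\|p^\star-q_+\|^2+a^2+2\langle p^\star,q_-\rangle\ge a^2+e^2+h^2 .$$

**Excess mass.** If $u(\mathcal X)\ge1$, there is a distribution $p$ with $\min(u,p^\star)\le p\le u$. It vanishes where $q\le0$, and $0\le u-p\le|q_+-p^\star|$. Hence
$$d_A\le a^2+\|q_+\mathbf 1_{A^c}\|^2+\|u-p\|^2\le a^2+ch^2+e^2+h^2\le(1+c)\mathrm{OPT}.$$

**Missing mass.** Otherwise let $\delta=1-u(\mathcal X)>0$. By Cauchy–Schwarz,
$$\delta\le(p^\star-q_+)(R)+q_+(R\setminus A)\le\sqrt{|R|}\,(e+\sqrt c\,h).$$
Take $p=u+\delta\mathbf 1_A/|A|$. Then $p-q=(q_-+\delta\mathbf 1_A/|A|)-q_+\mathbf 1_{A^c}$, and the two terms have disjoint supports. Therefore
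$$d_A\le(a+\sqrt\rho\,e+\sqrt{\rho c}\,h)^2+ch^2 .$$
This positive semidefinite form in $(a,e,h)$ has trace $(1+c)(1+\rho)$. For $c=\rho=1$, its nonzero eigenvalues are those of $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, namely $2\pm\sqrt2$.

**Tightness.** Take $n=k+1$, $A=\mathcal X_{[k]}$ and $R=\mathcal X_{[k+1]\setminus\{k\}}$. Now let $a=\sqrt2-1$ and $h=2-\sqrt2$. Set $q=h/\sqrt K$ at one state with support exactly $[k]$. Set $q=-a/K$ on the rest of $A\setminus R$, $q=h/K$ on $R\setminus A$, and $q=0$ elsewhere.

Under $w=q_+^2$, the face $A$ has weight $h^2/K$ and every other face has less. So $\mathrm{HT}(0)=A$. Since $|A\cap R|=K/m$, as $m\to\infty$ we have
$$Kd_A\ge(1-q(A))^2+K\|q\mathbf 1_{A^c}\|^2\to(1+a)^2+h^2=8-4\sqrt2 .$$
The uniform distribution on $R$ gives
$$K\cdot\mathrm{OPT}\le a^2+h^2+(1-h)^2+o(1)=12-8\sqrt2+o(1).$$
The quotient of these two constants is $2+\sqrt2$. ∎

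## B Proof of Theorem 2

### B.1 The instances

Fix constants $g\le0<h$ and $E>0$. Given a finite index set $I$ and an integer $M>E$, let $W=M|I|$. For each $i\in I$, create four groups of states.

| Group | Number of states | Value of $Wq$ |
|---|---|---|
| spike | $1$ | $\sqrt{EM}$ |
| blank | $1$ | $0$ |
| high block | $\lfloor\rho M\rfloor$ | $h$ |
| low block | $M$ | $g$ |

For $U,V\subseteq I$, the set $F(U,V)$ contains spike $i$ if $i\in U$, and blank $i$ otherwise. It contains high block $i$ if $i\in V$, and low block $i$ otherwise. Any model made of such sets has imbalance at most $\rho$.

**Lemma 1.** *In each setting of Section 3.2 there is $t\in(0,1)$ with the following property. For every $\epsilon>0$, one can choose $M$, constants $\gamma,\Theta>0$, and rational values for the table, all independent of $I$, such that:*

- *if $\min(|U|,|V|)\le\gamma|I|$, then $Wd_{F(U,V)}>(\Gamma-\epsilon)\Theta$;*
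- *if $|U|\ge(1-t-\gamma)|I|$ and $|V|\ge(t-\gamma)|I|$, then $Wd_{F(U,V)}\le\Theta$.*

We call faces of the first kind *lopsided* and faces of the second kind *mixed*.

*Proof.* Let $F=F(U,V)$, $\alpha=|U|/|I|$ and $\beta=|V|/|I|$. The blocks in $F$ contain at least $W$ states, so $\mu_F((g-1)/W)\ge1$. Also $\mu_F(h/W)\le\sqrt{E/M}<1$. Hence $W\tau_F\in[g-1,h]$.

Substituting into (2) gives $Wd_F=\Phi(\alpha,\beta)+O(M^{-1/2})$, uniformly in $I,U,V$, where
$$\Phi(\alpha,\beta)=(1-\alpha)E+\rho h^2+g^2+\max_{g-1\le\tau\le h}\Big\{-2\tau-\beta\rho(h-\tau)_+^2-(1-\beta)(g-\tau)_+^2\Big\}.$$
The function $\Phi$ is continuous. It is nonincreasing in both arguments, because $\rho\ge1$ and $h>g$. Direct maximization gives
$$\Phi(1,0)=\rho h^2+(1-g)^2,\qquad \Phi(0,1)=E+\rho h^2+g^2-2h+\frac1\rho .$$
Dropping the last term in the braces and maximizing over all real $\tau$ gives
$$\Phi(1-t,t)\le tE+\rho h^2+g^2-2h+\frac1{t\rho}.$$

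In the first setting, write $C=C(\rho)$ and choose
$$g=-\frac1{2(C-1)},\qquad h=\frac{1-g}\rho,\qquad E=\frac{4C^2}\rho,\qquad t=\frac1{2C}.$$
By (1), $\rho(\rho h^2+g^2-2h)=(1+\rho)g^2-1=1/(C-1)$. With $\Phi_0=\frac1\rho\big(4C+\frac1{C-1}\big)$, we obtain
$$\Phi(1,0)=\Phi(0,1)=\Gamma\Phi_0,\qquad \Phi(1-t,t)\le\Phi_0. \tag{4}$$

In the second setting, choose $\rho=1$, $g=0$, $h=1$, $E=2$ and $t=1/2$. Then $\Phi(1,0)=\Phi(0,1)=2$. The maximum defining $\Phi(\frac12,\frac12)$ is attained at $\tau=-\frac12$ and gives $7/4$. So (4) holds with $\Phi_0=7/4$.

Take $\Theta>\Phi_0$ with $(\Gamma-\epsilon)\Theta<\Gamma\Phi_0$. By (4), continuity and monotonicity, both claims hold with a fixed positive margin when $\gamma$ is small and $M$ is large.

Finally, $\sqrt{d_F}$ is 1-Lipschitz in $q$. Changing the table values by at most $\eta$ therefore changes $\sqrt{Wd_F}$ by $O(\eta)$, so we may round them to rationals. In the second setting, instead take $2M$ to be a perfect square and replace $h$ by $1-\sqrt{2/M}$. This makes $q$ a rational distribution. ∎

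### B.2 Hiding a mixed face

Fix a prime $Q\ge1/\gamma$ and $j\in\{1,\dots,Q-1\}$ with $|j/Q-t|\le\gamma$. Let $I=[\ell]\times\mathbb Z_Q$, so that $N$ is a constant multiple of $\ell$. Following [11], define
$$\mathcal M_0=\{F(U,V):\min(|U|,|V|)\le\ell\}.$$
All its faces are lopsided. For a word $c\in\mathbb Z_Q^\ell$, put
$$V_c=\{(i,c_i+a): i\in[\ell],\ 0\le a<j\},\qquad F_c=F(I\setminus V_c,\,V_c).$$
The face $F_c$ is mixed. We say that $w$ *reveals* $c$ if $w(F_c)>\max_{F\in\mathcal M_0}w(F)$.

**Lemma 2.** *From $w$ one can compute, in polynomial time, distributions $\pi_1,\dots,\pi_\ell$ on $\mathbb Z_Q$ such that every word $c$ revealed by $w$ satisfies*
$$\sum_i\pi_i(c_i)\ge\ell\,(Q^{-1}+Q^{-3}).$$

*Proof.* Up to an additive constant, $w(F(U,V))=\xi(U)+\zeta(V)$ for some $\xi,\zeta:I\to\mathbb R$. Replace $\xi$ and $\zeta$ by their positive parts. The maximum over $\mathcal M_0$ is unchanged, since its pairs $(U,V)$ are closed under taking subsets. The value of $F_c$ does not decrease.

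Among the $2|I|$ values of $\xi$ and $\zeta$, choose the $\ell$ largest. Let $U_0$ and $V_0$ be their positions, and let $\lambda$ be the smallest of them. Put $\xi'=\min(\xi,\lambda)$, $\zeta'=\min(\zeta,\lambda)$ and $X=(\xi-\xi')(I)+(\zeta-\zeta')(I)$.

The faces $F(I,V_0)$ and $F(U_0,I)$ belong to $\mathcal M_0$. Their values are $X+\xi'(I)+\lambda|V_0|$ and $X+\zeta'(I)+\lambda|U_0|$. Averaging with weights $1-j/Q$ and $j/Q$ shows that the maximum over $\mathcal M_0$ is at least
$$X+\Big(1-\frac jQ\Big)\xi'(I)+\frac jQ\,\zeta'(I)+\frac{\lambda\ell}Q. \tag{5}$$

The value of $F_c$ is at most
$$X+\xi'(I\setminus V_c)+\zeta'(V_c)=X+\sum_if_i(c_i),$$
where $f_i(c_i)\in[0,Q\lambda]$ is the contribution of $\{i\}\times\mathbb Z_Q$. Let $\bar f_i$ be the mean of $f_i$ over $\mathbb Z_Q$. The two middle terms of (5) add up to $\sum_i\bar f_i$. Thus a revealed word satisfies
$$\sum_i\big(f_i(c_i)-\bar f_i\big)>\lambda\ell/Q .$$

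If $\lambda=0$, no word is revealed and any $\pi_i$ will do. Otherwise take $\pi_i(a)=\frac1Q+\frac{f_i(a)-\bar f_i}{Q^2\lambda}$, which is nonnegative and sums to one. ∎

### B.3 Counting calls

Choose $c$ uniformly at random, and let $\mathcal M=\mathcal M_0\cup\{F_c\}$. The oracle answers as a fixed oracle for $\mathcal M_0$ would, unless the query reveals $c$.

For a fixed $w$, the variables $\pi_i(c_i)\in[0,1]$ are independent with mean $1/Q$. By Lemma 2 and Hoeffding's inequality, $w$ reveals $c$ with probability at most $e^{-2\ell/Q^6}$.

Suppose the algorithm makes at most $T$ calls. Fix its randomness and run it on $\mathcal M_0$. The resulting queries and output $\hat p$ do not depend on $c$. If none of these queries reveals $c$, the run on $\mathcal M$ also outputs $\hat p$.

By Lemma 1, this output succeeds on $\mathcal M$ only if its support lies in $F_c$ and in no face of $\mathcal M_0$. In that event the indicator of $\operatorname{supp}\hat p$ reveals $c$. The success probability is therefore at most $(T+1)e^{-2\ell/Q^6}$, which forces $T=e^{\Omega(N)}$. ∎

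## C Proof of Theorem 3

By Lemma 1, an algorithm of ratio $\Gamma-\epsilon$ distinguishes models that contain a mixed face from models whose faces are all lopsided. We show that this distinction is hard.

**Part 1.** We use the following result [14]. For a fixed prime $Q$ and fixed $\eta>0$, there is a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^s\to\mathbb Z_Q^\ell$ with $\ell=\mathrm{poly}(s)$ and a polynomial-time list decoder. Given any word, the decoder lists all messages whose encodings agree with it in at least $(1/Q+\eta)\ell$ positions. We take $\eta=Q^{-3}$.

For a 3-CNF formula $\psi$ on $s$ variables, let
$$\mathcal M_\psi=\mathcal M_0\cup\{F_{\mathrm{Enc}(y)}: y\text{ satisfies }\psi\}.$$
If $\psi$ is satisfiable, this model has a mixed face. Otherwise all its faces are lopsided. It remains to implement its oracle.

Given $w$, a heaviest face of $\mathcal M_0$ is found by sorting $\xi$ and $\zeta$. Next compute the distributions of Lemma 2. For $\omega\in(0,1)$, form the word whose $i$-th symbol is the $\omega$-quantile of $\pi_i$. At most $\ell Q$ distinct words arise, and they can be enumerated.

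For uniform $\omega$, the expected agreement of this word with $c$ is $\sum_i\pi_i(c_i)$. List decoding all these words therefore finds every message whose encoding is revealed by $w$. Discard the messages that violate $\psi$, and return the heaviest of the remaining faces and the best face of $\mathcal M_0$. This is an exact polynomial-time oracle.

**Part 2.** We use [15, Lemma 9], with the edges complemented. Under the Small Set Expansion Hypothesis, for every $\delta>0$ it is NP-hard to distinguish two cases for a bipartite graph with both sides indexed by $[n_0]$:

- (Yes) Some sets $U^*,V^*$ on opposite sides, each of density at least $\frac12-\delta$, have no edge between them.
- (No) Any two sets on opposite sides, each of density at least $\delta$, are joined by an edge.

Choose constants $r,j$ with $\big|\mathbb P\{\mathrm{Bin}(r,\frac12)<j\}-t\big|\le\gamma/2$, and put $\delta=\gamma/(2r)$. Let $I=[n_0]^r$. Write $i\sim i'$ if, in every coordinate, the left vertex of $i$ is adjacent to the right vertex of $i'$.

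In the Yes case, let $U$ consist of the tuples with at least $j$ coordinates in $U^*$. Let $V$ consist of those with at least $r-j+1$ coordinates in $V^*$. Every pair in $U\times V$ has a coordinate in $U^*\times V^*$, so no pair is related. The densities of $U$ and $V$ are at least $1-t-\gamma/2-r\delta$ and $t-\gamma/2-r\delta$. Thus $F(U,V)$ is mixed.

In the No case, any $U,V$ of density at least $r\delta$ contain a related pair. This follows by induction on $r$. In each set, at least a $\delta$ fraction of the first coordinates have a fiber of density at least $(r-1)\delta$. Choose an adjacent pair of such first coordinates, and apply the induction hypothesis to their fibers. So $F(U,V)$ is lopsided whenever $U\times V$ has no related pair.

Now define a graph on the states. Join spike $i$ to blank $i$, and join high block $i$ completely to low block $i$. Join spike $i$ to all of high block $i'$ whenever $i\sim i'$. The graph is bipartite, with spikes and low blocks on one side.

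A maximal independent set contains exactly one of spike $i$ and blank $i$. It also contains exactly one of the two blocks with index $i$, in full. Hence the maximal independent sets are precisely the sets $F(U,V)$ with no related pair in $U\times V$. The oracle finds a maximum-weight independent set by minimum cut and extends it to a maximal one. ∎

## D Proof of Theorem 4

### D.1 Arbitrary inputs

Write $C=C(\rho)$, $L_A=L_A(\tau)$ and $L_B=L_B(\tau)$. Put
$$z=(q-\tau)_+,\quad u=z\mathbf 1_A,\quad v=z\mathbf 1_B,\quad \delta=1-z(A),\quad \Delta=z(B)-1 .$$
By (2), $L_A=\|u-q\|^2-2\tau\delta$ and $L_B=\|v-q\|^2+2\tau\Delta$. If $\delta=0$ then $d_A=L_A$, and if $\Delta=0$ then $d_B=L_B$. So we may assume that both are positive.

Let $G=\{x\in B\setminus A:z(x)>0\}$. Then $z(G)\ge\delta+\Delta$. Define
$$t=\frac{\delta}{z(G)},\quad s=\frac{z(G)}{\sqrt{|G|}},\quad V=\|z\mathbf 1_G\|^2-s^2,\quad \sigma=\tau\sqrt{|G|},\quad a=\|(u-q)\mathbf 1_A\| .$$
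Here $t\in(0,1)$, and $V\ge0$ by Cauchy–Schwarz. Moreover,
$$\tau\delta=ts\sigma,\qquad \frac{\delta}{\sqrt{|A|}}\le\sqrt\rho\,ts,\qquad \frac{\Delta}{z(G)}\le1-t .$$
Finally, let $e=\sigma+(1-t)s$ and $r=\sqrt{a^2+e^2}$.

**A lower bound on $L_A$.** On $G$ we have $u=0$ and $q=z+\tau$. Hence
$$L_A\ge a^2+V+(s+\sigma)^2-2ts\sigma=r^2+V+t(2-t)s^2=:Z .$$

**Repairing $A$.** The distribution $u+\delta\mathbf 1_A/|A|$ gives
$$
\begin{aligned}
d_A-L_A&\le2ts\sigma+2\sqrt\rho\,tsa+\rho t^2s^2\\
&=2ts(e+\sqrt\rho\,a)+\big((\rho+2)t^2-2t\big)s^2\\
&\le2\sqrt{1+\rho}\;tsr+\big((\rho+2)t^2-2t\big)s^2=:X .
\end{aligned}
$$

**Repairing $B$.** Let $p=v-\frac{\Delta}{z(G)}z\mathbf 1_G$, which lies in $\mathcal P(B)$. Since $v-q=-\tau$ on $G$, we have $\|p-q\|^2=L_B+\|p-v\|^2$. Thus
$$d_B-L_B\le(1-t)^2(s^2+V)=:Y .$$

It now suffices to prove that $\min(X,Y)\le(C-1)Z$.

**Case $Ct\ge1$.** Then $Ct(2-t)\ge1$, so
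$$(1-t)^2=1-t(2-t)\le(C-1)\,t(2-t)\le C-1 .$$
Therefore $Y\le(C-1)Z$.

**Case $\omega:=Ct<1$.** We bound $(1-\omega)X+\omega Y$. By the AM–GM inequality and (1),
$$2(1-\omega)\sqrt{1+\rho}\;tsr\le(C-1)r^2+4C(1-\omega)^2t^2s^2 .$$
The coefficient of $V$ satisfies $\omega(1-t)^2\le4C/27\le C-1$, because $C\ge C(1)>27/23$. Consequently,
$$(1-\omega)X+\omega Y-(C-1)Z\le ts^2\,\Psi,$$
where
$$\Psi=4\omega(1-\omega)^2+(1-\omega)\big((\rho+2)t-2\big)+C(1-t)^2-(C-1)(2-t).$$
By (1), $(\rho+2)t=4(C-1)\omega+t$. Expanding with $\omega=Ct$ also gives
$$(1-\omega)(t-2)+C(1-t)^2-(C-1)(2-t)=\omega-C .$$
Hence
$$\Psi=4\omega(1-\omega)(C-\omega)-(C-\omega)=-(C-\omega)(1-2\omega)^2\le0,$$
which proves the first assertion.

### D.2 Distribution inputs

Let $q$ be a distribution and $|A|=|B|=K$. Then $\tau_A=-(1-q(A))/K$, and likewise for $B$. The hypothesis says that $\tau_A\le\tau\le\tau_B\le0$. Write $\tau=\tau_A+\lambda(\tau_B-\tau_A)$ with $\lambda\in[0,1]$, and let $H=(q(B)-q(A))^2/K$.

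On $(-\infty,0]$, both $L_A$ and $L_B$ are quadratics with leading coefficient $-K$. Therefore
$$d_A=L_A(\tau)+\lambda^2H,\qquad d_B=L_B(\tau)+(1-\lambda)^2H .$$
We also have
$$0\le q(B)-q(A)\le q(B\setminus A)\le\min\big(1-q(A),\ \sqrt K\,\|q\mathbf 1_{A^c}\|\big).$$
It follows that $d_A=(1-q(A))^2/K+\|q\mathbf 1_{A^c}\|^2\ge2H$, and so $L_A(\tau)\ge(2-\lambda^2)H$.

It remains to check that $7\min(\lambda,1-\lambda)^2\le2-\lambda^2$. For $\lambda\le\frac12$ this reads $8\lambda^2\le2$. For $\lambda\ge\frac12$ it reads $(2\lambda-1)(4\lambda-5)\le0$. Both hold. ∎

## E Proof of Theorem 5

If $\Lambda=0$, then $q\in\mathcal D(\mathcal M)$ and there is nothing to prove. Otherwise let $p^\star\in\mathcal P(R)$ be optimal. The imbalance is at most $K$, so Theorem 1 gives
$$\mathrm{OPT}\le\Lambda^2\le4K\cdot\mathrm{OPT}.$$

**The invariant.** We claim that $\mu_A(\tau_+)\le1\le\mu_B(\tau_-)$ throughout. The loop preserves this, so it is enough to check step 2.

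Since $\|q-p^\star\|\le\Lambda$, we have $(q-\Lambda)_+\le p^\star$. This gives the first inequality. For the second, test (2) on $R$ with $u=p^\star+\Lambda\mathbf 1_{\{x\}}$ for some $x\in R$:
$$L_B(-3\Lambda)\le L_R(-3\Lambda)\le4\Lambda^2-6\Lambda^2<0\le L_B(0).$$
By concavity $L_B'(-3\Lambda)>0$, which means $\mu_B(-3\Lambda)>1$.

**The final interval.** Its length is $\eta=4\Lambda2^{-J}$. Let $u=(q-\tau_+)_+\mathbf 1_A$ and $\delta=1-u(\mathcal X)\ge0$. By (3),
$$\|u-q\|^2=L_A(\tau_+)+2\tau_+\delta\le\Lambda^2+2\Lambda\delta .$$
Also $\delta\le(p^\star-u)(R)\le\sqrt K\,\|p^\star-u\|$. Hence
$$\delta^2\le2K\big(\mathrm{OPT}+\|u-q\|^2\big)\le4K\Lambda(\Lambda+\delta),$$
which implies $\delta\le5K\Lambda$. Therefore
$$2\delta\eta\le40K\Lambda^2\,2^{-J}\le\epsilon\cdot\mathrm{OPT}. \tag{6}$$

Since $L_A'(\tau_+)=-2\delta$, concavity, (3) and (6) show that $L_A\le(1+\epsilon)\mathrm{OPT}$ on $[\tau_-,\tau_+]$. If $\mu_A(\tau_-)\ge1$, then $\tau_A$ lies in this interval and $d_A\le(1+\epsilon)\mathrm{OPT}$. Otherwise Theorem 4 applies at $\tau_-$, where $L_B(\tau_-)\le\mathrm{OPT}$. This proves both ratios.

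**The union of the two faces.** Let $v=(q-\tau_-)_+\mathbf 1_B$ and $\Delta=v(\mathcal X)-1$. Choose $\theta\in[0,1]$ with $\theta\delta=(1-\theta)\Delta$. Then $\theta u+(1-\theta)v\in\mathcal P(A\cup B)$. By convexity, (3) and (6),
$$
\begin{aligned}
d_{A\cup B}&\le\theta\big(L_A(\tau_+)+2\tau_+\delta\big)+(1-\theta)\big(L_B(\tau_-)-2\tau_-\Delta\big)\\
&\le\mathrm{OPT}+2\theta\delta\eta\le(1+\epsilon)\mathrm{OPT}.\qquad∎
\end{aligned}
$$

## F Proof of Theorem 6

**Part 1.** Discard the states with more than $k$ nonzero coordinates. This subtracts the same nonnegative constant from every $d_A$, so a ratio for the reduced instance also holds for the original one.

For any $w$, all the sums $w(\mathcal X_S)$ with $|S|\le k$ can be computed with $O(kN_k)$ additions by the trimmed zeta transform [16]. Start with $f(S)=\sum_{\operatorname{supp}(x)=S}w(x)$. Then, for $i=1,\dots,n$ in turn, add $f(S\setminus\{i\})$ to $f(S)$ for each $S\ni i$. One such pass evaluates $L_A(\tau)$, or $\mu_A(\tau)$, on every face.

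By Theorem 1, one pass and one simplex projection give $\Lambda$ with $\mathrm{OPT}\le\Lambda^2\le4\,\mathrm{OPT}$. We may assume $\Lambda>0$. Let $s_A\in[1,K]$ count the states of $A$ with $q>\tau_A$. Then $d_A\ge s_A\tau_A^2$, so an optimal face has $|\tau_A|\le\Lambda$. Keep only the faces with $|\tau_A|\le\Lambda$, which are identified by evaluating $\mu_A(\pm\Lambda)$.

Choose a grid $\mathcal T$ such that every $\tau'\in[-\Lambda,\Lambda]$ has a point $\tau\in\mathcal T$ with
$$0\le\tau-\tau'\le\sqrt{\epsilon/2}\;\max\Big(|\tau'|,\frac{\Lambda}{2\sqrt K}\Big).$$
A grid that is uniform near zero and geometric elsewhere achieves this with $O(\epsilon^{-1/2}\log K)$ points.

To the right of $\tau_A$, at most $s_A$ terms of the sum in (2) are nonzero. For the grid point $\tau$ assigned to $\tau_A$, it follows that
$$d_A-L_A(\tau)\le s_A(\tau-\tau_A)^2\le\frac\epsilon2\max\Big(s_A\tau_A^2,\frac{\Lambda^2}4\Big)\le\frac\epsilon2\,d_A .$$
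So $\max_{\tau\in\mathcal T}L_A(\tau)\in[(1-\epsilon/2)d_A,\ d_A]$ for every remaining face. The face that minimizes this estimate has ratio $(1-\epsilon/2)^{-1}\le1+\epsilon$. Since $\log K=k\log m$, the operation count follows.

**Part 2.** Let $w=q_+^2$ and $W_i=w(\{x:x_i\ne0\})$. Let $\mathcal X_T$ be an optimal face. If $T=S$ there is nothing to prove, so pick $i'\in S\setminus T$. For every $i\in T\setminus S$,
$$W_i\le W_{i'}\le w(\mathcal X_T^c).$$
A state outside $\mathcal X_S$ either lies outside $\mathcal X_T$ or has a nonzero coordinate in $T\setminus S$. Hence $w(\mathcal X_S^c)\le(k+1)\,w(\mathcal X_T^c)$. Theorem 1, with $c=k+1$ and $\rho=1$, gives ratio $2(k+2)$.

The output is described by $S$ and its threshold $\tau_{\mathcal X_S}$. The threshold is found by sorting the listed entries that lie in $\mathcal X_S$, with all zero entries treated as one group of known size. This takes polynomial time. ∎
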